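# The Value of Information in Undirected Shortest Path Problems with Recourse

Claude

*Autonomous unpublished manuscript*

A vehicle crosses an undirected network with $n$ nodes and independent nonnegative random arc costs, and it learns the cost of an arc on reaching one of its ends. We compare its optimal expected cost with the expected length of a shortest path. If the costs have nondecreasing hazard rates, we show that the ratio is $O(\sqrt n\,\log^{3/2}n)$ on every graph and that it can be $\Omega(\sqrt n)$. More generally, for a class of costs that contains the Weibull laws of shape $\alpha$, the worst ratio is $n^{1/(1+\alpha)}$ up to logarithmic factors. The upper bounds are attained by a randomized polynomial-time policy. For unrestricted independent costs, the ratio can equal $(n-1)/2$, which proves a conjecture of Polychronopoulos and Tsitsiklis.

## 1. INTRODUCTION

A driver who knows the state of every road can follow a shortest path. A driver who discovers the state of a road only on arriving there must explore, turn back, or accept an expensive road. Polychronopoulos and Tsitsiklis [11] modeled the second situation as a stochastic shortest path problem with recourse. They measured the *value of information* by the ratio $C_{OPT}/C_{FI}$, where $C_{OPT}$ is the expected cost of an optimal policy and $C_{FI}$ is the expected cost under full information. For undirected networks with $n$ nodes, they proved that the ratio is at most $2n$ and that it can be of order $n$ when the arc costs are dependent. They conjectured that it can be of order $n$ for independent costs as well.

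The arcs in their example are of an all-or-nothing kind: an uncertain arc is either free or prohibitively expensive. Many standard cost distributions behave differently. If an exponential or uniform cost has some small chance of being below $x$, it has about ten times that chance, or more, of being below $10x$. A vehicle can then save on exploration by settling for a somewhat worse arc. We ask whether this tradeoff lowers the value of information on *every* graph, and by how much. The answer depends on the assumptions in the following way:

(a) Suppose that the network is undirected and the costs are independent, with nondecreasing hazard rates. The costs need not be identically distributed. Then $C_{OPT}/C_{FI}=O(\sqrt n\log^{3/2}n)$, and some such networks have ratio $\Omega(\sqrt n)$.

(b) More generally, suppose that the network is undirected and the costs are independent and have *shape at least* $\alpha$, a condition defined in Section 2. For each fixed $\alpha>0$, the worst ratio is $n^{1/(1+\alpha)}$, up to logarithmic factors.

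(c) The worst ratio becomes linear in $n$ if any one of the three hypotheses in (a) is removed. In particular, it can equal $(n-1)/2$ in undirected networks with independent two-valued costs. This proves the conjecture of [11].

The examples behind the lower bounds are simple, and the main work lies in the upper bounds. On parallel two-arc routes, it is easy to balance the number of routes inspected against the price finally paid. In a general graph, a shortest path may depend on a long succession of unlikely events, the competing routes overlap, and the vehicle must pay whenever it moves from one route to another. A policy cannot afford to lose even a constant factor at each such event.

The model is also known as the stochastic Canadian traveller problem [10]. It is PSPACE-complete [5], and [9] gives exact algorithms for acyclic networks and for disjoint paths with two-valued costs. Policies based on sampling are studied in [4]. When an adversary blocks the arcs, the best competitive ratio is linear in the number of blockages [14]. To our knowledge, no guarantee of order better than $n$ relative to $C_{FI}$ was known on general graphs, even for exponential costs.

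Comparisons with a fully informed decision maker are also called prophet inequalities. The closest in spirit is [8], which treats the selection of one cost from an i.i.d. sequence and shows that the growth exponent of the cumulative hazard determines the ratio. [3] considers paths of maximum reward in acyclic networks, where the loss is linear in the width. [6] studies the online purchase of arcs in a complete graph, and [7] studies remote queries in graphs of low doubling dimension whose costs vary within a bounded factor. None of these models charges for the travel needed to obtain information and then return.

Our objective is to determine the exponent of $n$. A logarithmic gap remains between the bounds in (a) and (b), and we have not tried to make the policy's polynomial running time practical.

Section 2 gives the model and the condition on the arc costs. Section 3 describes the policy, and Section 4 bounds its cost. Section 5 contains the lower bounds, and Section 6 discusses the remaining questions.

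## 2. THE MODEL AND NOTATION

We are given a connected, simple, undirected graph with $n\ge 3$ nodes and $m$ arcs, an origin $s$, and a destination $t\neq s$. Each arc $f$ has a nonnegative random cost $C_f$ with finite mean. The costs are independent, their distributions are known, and their values do not change with time. The vehicle starts at $s$, learns the costs of all arcs incident to any node that it reaches, and pays $C_f$ each time that it traverses $f$. It stops at $t$. When the costs have finite ranges, this is the undirected i-SSPPR of [11]; we do not require finite ranges.

Let $T$ be the length of a shortest path from $s$ to $t$, and let $C_{FI}=E[T]$. We write $C_H$ for the expected cost of a possibly randomized policy $H$, and $C_{OPT}$ for the infimum of $C_H$ over all policies. Thus, $C_{FI}\le C_{OPT}\le C_H$.

We say that a nondecreasing function $\lambda:\{1,2,\ldots\}\to[1,\infty)$ is a *stretch function* for a cost $C$ if

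$$\Pr(C>\lambda(j)\,x)\le \Pr(C>x)^j,\qquad x\ge0,\quad j=1,2,\ldots. \tag{1}$$

In words, accepting a cost that is $\lambda(j)$ times larger is at least as useful as taking the best of $j$ independent samples. We say that $C$ has *shape at least* $\alpha$ if (1) holds with $\lambda(j)=j^{1/\alpha}$. Some examples follow.

(a) A Weibull cost, with $\Pr(C>x)=\exp(-\theta x^\alpha)$, has shape at least $\alpha$ for every $\theta>0$. A deterministic cost has shape at least $\alpha$ for every $\alpha$.

(b) A cost has shape at least 1 if it is *new better than used*, meaning that $\Pr(C>x+y)\le\Pr(C>x)\Pr(C>y)$ for all $x,y\ge0$. Every cost with a nondecreasing hazard rate has this property [2]. This covers the exponential, uniform, and truncated normal laws.

(c) A cost with values in $\{1,2,\ldots\}$ and a nondecreasing discrete hazard rate $h_i=\Pr(C=i\mid C\ge i)$ is also new better than used, because $\Pr(C>x)=\prod_{i\le x}(1-h_i)$. The uniform law on $\{1,\ldots,K\}$ is an example with finite range.

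The following is in force in Sections 3 and 4.

**Assumption.** *The arc costs have a common stretch function $\lambda$.*

## 3. A POLICY BASED ON A SIMULATED SEARCH

The vehicle will simulate Dijkstra's algorithm on *virtual* costs of its own choosing, and it will physically follow only a small part of the resulting tree. On that part, the real costs must be covered by the virtual ones. Most arcs may cost $\lambda_1$ times their virtual cost, and a few may cost $\lambda_2$ times as much.

An integer $k\ge4$ controls the tradeoff between exploration and expensive arcs. We set

$$a=\lceil24\ln n\rceil,\quad q=\lceil 2\log_2 n\rceil,\quad \ell=\lceil 8n/k\rceil,\quad \beta=\frac1{4n},\quad \lambda_1=\lambda(8a),\quad \lambda_2=\lambda(2ak). \tag{2}$$

Note that $\lambda(2)\le\lambda_1\le\lambda_2$.

### 3.1. The Search

Fix a number $\Delta\ge0$ such that

$$\Pr(T\le\Delta)\ge1/2. \tag{3}$$

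By Markov's inequality, $\Delta=2C_{FI}$ will do. Let $L=2\Delta$ and

$$\mathcal X=\{0,\Delta/n,2\Delta/n,\ldots,\Delta\}\cup\{\infty\}.$$

Let $X_f$ be the least element of $\mathcal X$ that is at least $C_f$, and let $p_f$ be the distribution of $X_f$. If $T\le\Delta$, this rounding adds at most $\Delta$ to the length of a shortest path. Hence, with probability at least $1/2$, the distance from $s$ to $t$ under the costs $X_f$ is at most $L$.

For every $S\subseteq\mathcal X$ and every $j$, we have

$$\Pr\big(C_f>\lambda(j)x\ \text{ for all }x\in S\big)\le(1-p_f(S))^j. \tag{4}$$

This is trivial if $S$ is empty or contains $\infty$. Otherwise, apply (1) to $x=\max S$, and note that $\Pr(C_f>x)=\Pr(X_f>x)\le1-p_f(S)$.

A *state* of the search consists of a tree rooted at $s$, together with virtual costs $x_f\in\mathcal X$ for some of the arcs, including all tree arcs. The *label* $d(v)$ of a tree node is the virtual length of its tree path from $s$. An arc $(u,v)$ is on the *frontier* if its *tail* $u$ is in the tree and its *head* $v$ is not. Initially, the tree is $\{s\}$ and no virtual cost has been assigned. We fix an ordering of the arcs, which is also used to break ties. There are two kinds of steps:

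(a) *Draw.* If some frontier arc has no virtual cost, the first such arc is given one.

(b) *Extension.* Otherwise, let $f=(u,v)$ be the frontier arc that minimizes $d(u)+x_f$. If this minimum exceeds $L$, the search *fails*. If not, $f$ and $v$ are added to the tree. The search *succeeds*, and stops, if $v=t$.

Whatever virtual costs are assigned, nodes join the tree in nondecreasing order of their labels. Each arc is drawn at most once, and there are at most $m+n\le n^2$ steps.

### 3.2. The Value of a Frontier Arc

Let $\sigma$ be a state whose tree does not contain $t$. Imagine that the search is continued from $\sigma$, with each further virtual cost $x_g$ sampled independently from $p_g$. For a frontier arc $f$, let $D_f$ be the set of nodes of the final tree whose path from $s$ uses $f$. The *value* of $f$ is

$$w_\sigma(f)=\Pr(t\in D_f)-\beta\,E[\,|D_f|\,].$$

An arc is thus rewarded for leading to $t$ and charged $\beta$ for every node to which it leads.

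**Lemma 1.** *All values lie in $[-1/4,1]$ and have the following properties.*

(a) *In the initial state, the values of the frontier arcs sum to at least $1/4$.*

(b) *Suppose that the next step draws $f$, and let $\sigma_x$ be the state obtained by setting $x_f=x$. Then $w_\sigma(g)=\sum_xp_f(x)w_{\sigma_x}(g)$ for every frontier arc $g$.*

(c) *Suppose that the next step adds $f=(u,v)$ to the tree, with $v\ne t$. Then the values of the new frontier arcs sum to $w_\sigma(f)+\beta$. The other arcs with head $v$ have value zero in $\sigma$, and the arcs that stay on the frontier keep their values.*

(d) *If the next step fails, all values are zero. If it adds $t$ through $f$, all frontier arcs other than $f$ have value zero.*

**Proof.** The range follows from $\beta|D_f|\le1/4$. Started from the initial state, the imagined search is Dijkstra's algorithm on independent costs with distributions $p_g$. It therefore succeeds with probability at least $1/2$. The sets $D_f$ partition the final tree without $s$, so the values sum to at least $1/2-\beta n=1/4$. This proves (a).

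Part (b) follows by conditioning on $x_f$. In (c), the step is deterministic, $D_f$ is the disjoint union of $\{v\}$ and the sets $D_g$ of the new frontier arcs, and the other arcs with head $v$ never enter the tree. In (d), the sets $D_g$ in question are empty. ■

### 3.3. The Policy

The vehicle maintains a set $A$ of *active* frontier arcs. Initially, all arcs incident to $s$ are active. We write $W=\sum_{g\in A}w_\sigma(g)$ for their total value in the current state. The policy $H_k$ runs the search according to the following rules.

**Rule 1 (drawing an inactive arc).** Assign a virtual cost that maximizes the new value of $W$.

**Rule 2 (drawing an active arc $f$).** Suppose that some $x\in\mathcal X$ satisfies

$$w_{\sigma_x}(f)\ge1/k\qquad\text{and}\qquad C_f\le\lambda_2x.$$

Then set $x_f=x$ and $A=\{f\}$. We call this a *reset*, and we call $f$ a *reset arc*. If there is no such $x$, maximize the new value of $W$ over the following options:

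- assign any $x\in\mathcal X$ and remove $f$ from $A$;
- assign any $x\in\mathcal X$ with $C_f\le\lambda_1x$ and keep $f$ in $A$.

**Rule 3 (extension along $f=(u,v)$).** If $f$ is active, the vehicle moves to $v$ along the tree, and the new frontier arcs become active. We call this a *visit* to $v$. If $f$ is inactive, the vehicle stays where it is, and the new frontier arcs are inactive. In both cases, the arcs that leave the frontier are removed from $A$.

**Rule 4 (halving).** The run is divided into *epochs*, and each epoch is divided into *rounds* of $\ell$ visits. At the start of an epoch, each active arc founds a separate *family*. The arcs activated by a visit through $f$ join the family of $f$. When a round is completed, split the families that still have active arcs into two groups whose sizes differ by at most one. Keep the group whose active arcs have the larger total value, and deactivate the other group. A new epoch starts after the $q$th halving of the current one, or immediately after a reset.

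**Rule 5 (fallback).** If the search stops and the vehicle is not at $t$, the vehicle returns to $s$ along the tree. It then carries out Dijkstra's algorithm on the real costs, making a round trip from $s$ to each node scanned, until it reaches $t$. This last phase costs at most $2nT$.

The tail of an active arc is always $s$ or a visited node, so the cost $C_f$ in Rule 2 is known to the vehicle. For the same reason, $s$ and the visited nodes form a subtree. An arc can become active only when it joins the frontier, so every arc of this subtree was drawn under Rule 2. It satisfies $C_f\le\lambda_2x_f$ if it is a reset arc, and $C_f\le\lambda_1x_f$ otherwise.

The idea is to keep $W$ positive, since Lemma 1(d) then forces the search to end with a visit to $t$. Every visit raises $W$ by $\beta$, and this pays for the halvings. The halvings, in turn, keep the active arcs close together in the tree. Steering a random process by conditional expectations is a standard device (see [12]), and retaining the more promising part of a population is reminiscent of [1].

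## 4. BOUNDS ON THE COST OF THE POLICY

### 4.1. The Distance Traveled

The first bound holds for every realization. Its proof uses no property of the values.

**Lemma 2.** *The cost incurred during the search, together with a possible return to $s$, is at most $(2\lambda_2+4q\ell\lambda_1)L$.*

**Proof.** We may assume that some visit takes place. Let $I$ be the last epoch that contains a visit. For $i\le I$, let $b_i$ be the lowest common ancestor, in the final tree, of all nodes visited in epochs $i,\ldots,I$. Here a node counts as its own ancestor. Thus, $b_i$ is an ancestor of $b_{i+1}$. Let $\tau_i$ be the largest label in the tree at the start of epoch $i$, and put $\tau_0=0$ and $\tau_{I+1}=L$. We make two claims about a node $v$ visited in epoch $i$.

First, *the path from $b_i$ to $v$ contains no reset arc.* Let $f$ be a reset arc on the path from $s$ to $v$. Its reset preceded the visit to $v$, and so it occurred before epoch $i$ started. After that reset, $f$ was the only active arc. All nodes visited afterward therefore descend from the head of $f$, and so does $b_i$.

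Second, *$d(v)-d(b_i)\le\tau_{i+1}-\tau_{i-1}$.* Since $d(v)\le\tau_{i+1}$, it suffices to show that $d(b_i)\ge\tau_{i-1}$. This is clear for $i=1$, so let $i\ge2$. If epoch $i-1$ ended with a reset, let $f$ be the reset arc. Otherwise, that epoch contained $q$ halvings. It started with at most $n^2\le2^q$ families, so only one remains, and we let $f$ be its founder. In either case, all nodes visited after epoch $i-1$ descend from the head of $f$. Moreover, $f$ was on the frontier during epoch $i-1$, so its head joined the tree after that epoch started. The label of this head is therefore at least $\tau_{i-1}$, and so is $d(b_i)$.

Now consider the following walk in the tree. It descends from $s$ through $b_1,\ldots,b_I$, makes a round trip from $b_i$ to each node visited in epoch $i$, and finally returns to $s$. It meets the visited nodes in the same order as the vehicle, so it costs at least as much as the vehicle's walk. The descent and the return cost at most $2\lambda_2L$. An epoch contains at most $q\ell$ visits. By the two claims, the round trips cost at most

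$$2q\ell\lambda_1\sum_{i=1}^I(\tau_{i+1}-\tau_{i-1})\le4q\ell\lambda_1L.\qquad ■$$

### 4.2. The Probability of Reaching the Destination

We next show that the draws are unlikely to lower $W$ by much, however many of them there are. We need an elementary inequality.

**Lemma 3.** *Let $Z$ take values in $[0,1]$, let $h$ be a positive integer, and let $Z^*$ be the maximum of $4h$ independent copies of $Z$. Then $E[e^{-hZ^*}]\le e^{-hE[Z]}$.*

**Proof.** For two copies $Z_1,Z_2$, let $Y=\max\{Z_1,Z_2\}-E[Z]$. Then $|Y|\le1$, $E[Y^2]\le2\operatorname{Var}Z$, and

$$E[Y]=\tfrac12E[\,|Z_1-Z_2|\,]\ge\tfrac12E[(Z_1-Z_2)^2]=\operatorname{Var}Z.$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $E[e^{-Y/2}]\le1-E[Y]/2+E[Y^2]/4\le1$. Divide the $4h$ copies into $2h$ pairs, with corresponding variables $Y_1,\ldots,Y_{2h}$. Then $h(Z^*-E[Z])\ge\sum_iY_i/2$, and the result follows by independence. ■

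By the *history* we mean the steps taken so far and the real costs that Rule 2 has consulted. The vehicle may have seen other costs, but they have not influenced the search. Each arc is drawn only once. Therefore, given the history, the cost of the arc about to be drawn has its original distribution.

**Lemma 4.** *Let $W$ and $W'$ be the total active values before and after a draw. Given the history before the draw,*

$$E\big[\mathbf 1\{\text{no reset}\}\,e^{ak(W-W')}\big]\le1.$$

**Proof.** Under Rule 1, Lemma 1(b) gives $W'\ge W$. Suppose, then, that the drawn arc $f$ is active. Define

$$y(x)=w_{\sigma_x}(f),\qquad r(x)=\sum_{g\in A\setminus\{f\}}w_{\sigma_x}(g),\qquad r^*=\max_{x\in\mathcal X}r(x).$$

Let $S=\{x: y(x)\ge1/k\}$ and $p=p_f(S)$. Put $z(x)=0$ for $x\in S$, and

$$z(x)=k\max\{0,\ r(x)+y(x)-r^*\}\qquad\text{for }x\notin S.$$

Then $0\le z(x)\le1$. Let $\bar z=E[z(X_f)]$. By Lemma 1(b) and $y(x)\le1$,

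$$W=\sum_xp_f(x)\big(r(x)+y(x)\big)\le r^*+p+\bar z/k. \tag{5}$$

Let $Z'=\max\{z(x): C_f\le\lambda_1x\}$; the set is nonempty because $x=\infty$ qualifies. If there is no reset, the two options in Rule 2 give

$$W'\ge r^*+Z'/k. \tag{6}$$

We now use (4) twice. With the set $S$ and $j=2ak$, it gives

$$\Pr(\text{no reset})\le(1-p)^{2ak}\le e^{-2akp}.$$

With the set $\{x:z(x)>\theta\}$ and $j=8a$, it gives $\Pr(Z'\le\theta)\le\Pr(z(X_f)\le\theta)^{8a}$ for every $\theta$. Thus, $Z'$ stochastically dominates the maximum of $8a$ independent copies of $z(X_f)$. Lemma 3, with $h=2a$, yields $E[e^{-2aZ'}]\le e^{-2a\bar z}$. By the Cauchy–Schwarz inequality,

$$E\big[\mathbf 1\{\text{no reset}\}\,e^{-aZ'}\big]\le e^{-akp-a\bar z}.$$

When there is no reset, (5) and (6) give $ak(W-W')\le akp+a\bar z-aZ'$. The lemma follows. ■

**Lemma 5.** *With probability at least $1-n^{-2}$, the vehicle reaches $t$ without using Rule 5.*

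**Proof.** For $1\le i\le m$, let $U_i$ be the random variable inside the expectation in Lemma 4 at the $i$th draw. Put $U_i=1$ if there are fewer than $i$ draws. Successive conditioning gives $E[U_i\cdots U_j]\le1$ for $i\le j$. Hence,

$$\Pr\big(U_i\cdots U_j\ge e^{a/4}\big)\le e^{-a/4}\le n^{-6}.$$

There are at most $n^4$ pairs $(i,j)$. With probability at least $1-n^{-2}$, therefore, every run of consecutive draws without a reset causes a net decrease in $W$ of at most $1/(4k)$. Assume that this event occurs.

We show by induction that $W\ge1/k$ at the start of every round. Initially, this follows from Lemma 1(a) and $k\ge4$. After a reset, it follows from Rule 2.

Consider a round that starts with $W\ge1/k$. By Lemma 1(c), an extension to a node other than $t$ raises $W$ by $\beta$ if it is a visit and leaves $W$ unchanged otherwise. Thus, $W\ge3/(4k)$ throughout the round. If the round is completed before the search stops, then

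$$W\ge\frac3{4k}+\ell\beta\ge\frac2k,$$

and the group kept by Rule 4 has value at least $1/k$. This completes the induction.

In particular, $W>0$ just before the last step of the search. By Lemma 1(d), that step adds $t$ to the tree through an active arc. It is therefore a visit to $t$. ■

### 4.3. The Expected Cost and the Running Time

To bound the cost of the fallback, we need the second moment of $T$. Let $C'$ and $C''$ be independent copies of the cost vector, with shortest path lengths $T'$ and $T''$. By (1), each $C_f$ is stochastically dominated by $\lambda(2)\min\{C'_f,C''_f\}$. The arcs are independent, and the shortest path length is monotone in the costs. Hence, $T$ is stochastically dominated by $\lambda(2)\min\{T',T''\}$, and

$$E[T^2]\le\lambda(2)^2E[T'T'']=\lambda(2)^2C_{FI}^2.$$

Let $F$ be the event that Rule 5 is used. By the Cauchy–Schwarz inequality, the expected cost of its last phase is at most

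$$2n\,E[T\mathbf 1_F]\le2n\lambda(2)\sqrt{\Pr(F)}\;C_{FI}. \tag{7}$$

By Lemma 5, this is at most $2\lambda_2C_{FI}$. Taking $\Delta=2C_{FI}$, so that $L=4C_{FI}$, and adding the bound of Lemma 2, we find

$$C_{H_k}\le(10\lambda_2+16q\ell\lambda_1)\,C_{FI}. \tag{8}$$

We now show that the exact values of $C_{FI}$ and $w_\sigma(f)$ are not needed. Suppose that $\lambda_1$ and $\lambda_2$ are given. We count sampling an arc cost, evaluating its distribution function, and performing an arithmetic operation as unit steps. All samples below are independent of the real costs.

First, let $\Delta$ be four times the average of $\lceil16\ln n\rceil$ simulated values of $T$. Then $E[L]=8C_{FI}$. If $\mu$ is a median of $T$, condition (3) holds whenever $\Delta\ge\mu$. The event $\Delta<\mu$ requires that fewer than a quarter of the samples be at least $\mu$. By Hoeffding's inequality, this has probability at most $n^{-2}$.

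Second, when a value $w_\sigma(f)$ is first needed, estimate it by averaging over fresh simulations of the search from $\sigma$, and store the estimate. A run needs $O(n^5)$ values. By Hoeffding's inequality and a union bound, a number of simulations polynomial in $n$ and $k$ makes all of these estimates accurate to within $\eta=1/(8kn^4)$, except with probability $n^{-2}$.

Run the policy with the estimates in place of the values. Lemma 2 is unaffected. The estimates are at most 1, so the proof of Lemma 4 remains valid conditional on them, provided that $W$ is replaced by the $p_f$-average of the estimated totals of $A$ in the states $\sigma_x$. If all estimates are accurate, the identities of Lemma 1, summed over the active arcs, hold to within $2n^2\eta$ per step. Over the whole run, these errors add up to at most $2n^4\eta=1/(4k)$. The initial estimated total is still at least $1/4$, since the proof of Lemma 1(a) counts at most $n-1$ nodes and so has slack $\beta\ge n^2\eta$.

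The induction in Lemma 5 now goes through with $1/(2k)$ in place of $3/(4k)$. Since $1/(2k)>n^2\eta$, the true total value remains positive. Hence, $\Pr(F)\le3n^{-2}$. By (7) and Lemma 2, the expected cost is at most twice the bound (8).

We have proved the following.

**Theorem 1.** *Consider an undirected network with independent nonnegative arc costs that have a common stretch function $\lambda$. For every integer $k\ge4$, with $a$, $q$, and $\ell$ as in (2),*

$$C_{OPT}\le\big(10\,\lambda(2ak)+16\,q\ell\,\lambda(8a)\big)\,C_{FI}.$$

*A randomized policy attains twice this bound with a number of computational steps that is polynomial in $n$ and $k$.*

Now let $\lambda(j)=j^{1/\alpha}$, and choose $k=\max\{4,\lceil(n\log n)^{\alpha/(1+\alpha)}\rceil\}$. Both terms in Theorem 1 are then $O\big((n\log n)^{1/(1+\alpha)}(\log n)^{1/\alpha}\big)$, which gives our main result.

**Theorem 2.** *Fix $\alpha>0$. In every undirected network with independent nonnegative arc costs of shape at least $\alpha$, a randomized polynomial-time policy $H$ satisfies*

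$$C_{OPT}\le C_H=O\big((n\log n)^{1/(1+\alpha)}(\log n)^{1/\alpha}\big)\,C_{FI},$$

*where the constant depends only on $\alpha$. In particular, the factor is $O(\sqrt n\log^{3/2}n)$ if the costs have nondecreasing hazard rates or, more generally, are new better than used.*

**Remarks:**

1. The bounds do not depend on the number of arcs, on the number of arcs in a shortest path, or on the scales of the individual distributions.
2. The two terms in Theorem 1 are added, not multiplied, and this is the source of the sublinear bound. The expensive arcs all lie on one path of the tree. Exploration never crosses them again, because a reset abandons everything behind the reset arc.

## 5. LOWER BOUNDS

All examples use the graph of parallel routes from [11]. It has middle nodes $1,\ldots,N$, with $N=n-2$, and arcs $(s,i)$ and $(i,t)$ for each $i$. The vehicle learns $C_{it}$ only by going to node $i$, which we call *inspecting* $i$. With independent costs, this is essentially Weitzman's search problem [13].

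We first show that the exponent in Theorem 2 cannot be lowered.

**Theorem 3.** *For every $\alpha>0$ and $n\ge3$, there is an undirected network with independent costs of shape at least $\alpha$ for which*

$$\frac{C_{OPT}}{C_{FI}}\ge\frac{(n-2)^{1/(1+\alpha)}}{e\,\big(1+\Gamma(1+1/\alpha)\big)}.$$

*For $\alpha=1$, every cost in this network is deterministic or exponential.*

**Proof.** Let $C_{si}=1$ and $\Pr(C_{it}>x)=\exp(-x^\alpha/N)$. Then $\Pr(\min_iC_{it}>x)=\exp(-x^\alpha)$, so $C_{FI}=1+\Gamma(1+1/\alpha)$.

Let $\rho=N^{1/(1+\alpha)}$, and consider any policy. With probability at least $\exp(-\lfloor\rho\rfloor\rho^\alpha/N)\ge1/e$, none of the first $\lfloor\rho\rfloor$ distinct nodes inspected has $C_{it}\le\rho$. On this event, the vehicle either inspects more than $\rho$ nodes or enters $t$ through an arc of cost more than $\rho$. Hence, $C_{OPT}\ge\rho/e$. ■

For $\alpha=1$, we may replace $C_{it}$ by $\min\{\lceil C_{it}\rceil,N\}$. The new costs have finite ranges and nondecreasing discrete hazard rates. The same argument gives $C_{OPT}\ge\sqrt N/e$ and $C_{FI}\le3$.

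The next result shows that independence alone gives no sublinear bound, as conjectured in [11].

**Theorem 4.** *For every $n\ge3$, there is an undirected network with independent costs, each taking at most two values, for which $C_{OPT}/C_{FI}=(n-1)/2$.*

**Proof.** Let $C_{si}=1/i$. Let $C_{it}=0$ with probability $\pi_i=2/(i+1)$, and let $C_{it}=2$ otherwise. Note that $\pi_1=1$. If $J$ is the largest index with $C_{Jt}=0$, then $T=1/J$ and

$$\Pr(J\le j)=\prod_{i=j+1}^N\frac{i-1}{i+1}=\frac{j(j+1)}{N(N+1)}.$$

Thus, $\Pr(J=j)=2j/(N(N+1))$, and $C_{FI}=2/(N+1)=2/(n-1)$.

A vehicle never needs an arc of cost 2, since returning to $s$ and passing through node 1 costs at most 2. We may therefore restrict attention to policies that inspect distinct nodes until they find a zero-cost arc, and then take it. Inspecting $i$, with the return to $s$ in case of failure, has expected cost $(2-\pi_i)/i=\pi_i$. The decision to inspect $i$ is independent of $C_{it}$. The expected cost of any such policy is therefore

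$$\sum_i\Pr(i\text{ is inspected})\,\pi_i.$$

This sum is also the expected number of zero-cost arcs found, which is 1. Hence, $C_{OPT}=1$. ■

Finally, the hazard rate condition gives no sublinear bound without the other two hypotheses.

**Theorem 5.** *There are networks of each of the following kinds in which every arc cost is deterministic or has a nondecreasing (discrete or continuous) hazard rate:*

(a) *for every odd $n\ge5$, an undirected network with dependent costs and $C_{OPT}/C_{FI}\ge(n-1)/16$;*

(b) *for every $n\ge3$, a directed network with independent costs and $C_{OPT}/C_{FI}=(n-1)/2$.*

**Proof.** For (a), write $N=2M-1$ and let $C_{si}=1$. Choose one of the two lists

$$(1,M,M,\ldots,M)\qquad\text{and}\qquad(1,2,2,3,3,\ldots,M,M),$$

each of length $N$, with equal probability. Let $(C_{1t},\ldots,C_{Nt})$ be a uniformly random permutation of the chosen list. Each $C_{it}$ takes each of the values $1,\ldots,M-1$ with probability $1/N$ and equals $M$ otherwise. Its discrete hazard rate is therefore nondecreasing. Clearly, $C_{FI}=2$.

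Suppose that the first list is chosen. The vehicle sees only the value $M$ until it finds the arc of cost 1. With probability at least $M/N>1/2$, it does not find that arc within its first $M-1$ inspections, and it then pays at least $M$. Hence, $C_{OPT}\ge M/4=(n-1)/8$.

For (b), take the network of Theorem 3 with $\alpha=1$, and direct all arcs from $s$ toward $t$. The vehicle must commit to a middle node without any useful information. Thus, $C_{OPT}=1+N=n-1$, whereas $C_{FI}=2$. ■

## 6. EXTENSIONS AND CONCLUSIONS

Theorem 1 is not limited to the stretch functions $j^{1/\alpha}$. For example, suppose that each cost lies within a fixed factor $\kappa\ge1$, in either direction, of a cost of shape at least $\alpha$. Then $\kappa^2j^{1/\alpha}$ is a stretch function, and Theorem 2 holds with an additional factor $\kappa^2$. The exponent therefore survives moderate distortions of the distributions, such as rounding every cost up to a power of 2.

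Two questions remain open. The first is whether the logarithmic factors in Theorem 2 can be removed. They come from the union bound in Lemma 5 and from the $q$ halvings in an epoch. The second is the best constant for unrestricted independent costs, where the worst ratio now lies between $(n-1)/2$ and $2n$.

The distinction between dependent and independent arc costs was central to [11]. For the worst-case value of information in undirected networks, independence by itself does not change the order of growth in $n$, and neither does a hazard rate condition by itself. Together, they reduce it from $n$ to $\sqrt n$, up to logarithmic factors.
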